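# Sequential Search for the Airplane Refueling Problem: a Counterexample and Two Replacements for the Polynomial-time Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The airplane refueling problem asks for the dropout order that carries the last of $n$ airplanes farthest. Cui and Li state that their sequential search algorithm takes polynomial time whenever all single flight distances lie in a fixed interval $[L,S]$. This statement is false, so it has no proof at full strength. For every $0<L<S$ and all large odd $n$, we give an instance on which the algorithm must list at least $2^{n-3}/n$ orders. We then give short proofs of two replacements. First, if all crossing points of the relative distance factors lie below the sum of the $m$ smallest consumption rates, and identical airplanes are kept in a fixed order, then sequential search needs $O(n^{m+2})$ operations. Second, for integer rates with sum $P$, a different algorithm finds an optimal order in $O(n^5P)$ operations, whatever the flight distances. With rounding, it becomes a fully polynomial-time approximation scheme for rational instances.

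**Keywords:** airplane refueling problem, sequential search, inflection point, pseudo-polynomial algorithm

## 1 Introduction

The Airplane Refueling Problem (ARP) is Woeginger's generalization [1] of a puzzle of Gamow and Stern [2]. Airplanes $A_1,\dots,A_n$ take off together. Airplane $A_i$ holds $v_i>0$ units of fuel and burns $c_i>0$ units per kilometer, so its *single flight distance* is $r_i=v_i/c_i$. The airplanes share fuel in the air and drop out one at a time. We seek the order that takes the last one farthest.

Vásquez [4] proved that local precedence implies global precedence for ARP, and Bansal et al. [5] studied the same question for other nonlinear scheduling costs. Li et al. [6] turned Vásquez's rule into a recursive exact algorithm, whose running time depends on the number of orders obeying the rule. Gamzu and Segev [7] gave a polynomial-time approximation scheme, and Lomachenko and Enikeev [8] gave a greedy $1/2$-approximation. Harks [9] recently proved that the decision version is NP-complete. He left open whether ARP is strongly NP-hard or has a pseudo-polynomial algorithm.

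Cui and Li [3] introduced the Sequential Search Algorithm (SSA), which lists all *sequential feasible solutions* and selects the best. Their main theorem concerns instances drawn from a set of airplanes with $L\le r_i\le S$. It asserts that the running time of SSA is polynomial beyond an "inflection point" that depends only on $L$ and $S$. This is Theorem 6 of [3], or Theorem 5 in another arXiv version. We follow the former numbering.

**That theorem is false for every $0<L<S$.** We disprove it without any complexity assumption (Theorem 2). We then recover its running time $O(n^{m+2})$ under an added hypothesis on crossing points (Theorem 3). The counting argument takes one paragraph and needs neither the worst-case reduction nor the binomial induction of [3].

Finally, we replace enumeration by dynamic programming (Theorem 4). This gives a pseudo-polynomial exact algorithm for integer rates, which answers Harks's question. It also gives a fully polynomial-time approximation scheme (FPTAS) for rational data. We know of no earlier proof of Theorem 2 or Theorem 4. All proofs are self-contained, and borrowed ideas are credited where they occur.

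## 2 Preliminary

We identify $A_i$ with $i\in[n]=\{1,\dots,n\}$ and number the airplanes so that $c_1\le\dots\le c_n$. Write $c(X)=\sum_{i\in X}c_i$.

An *order* $\pi$ lists the airplanes from the last to drop out to the first, which is the reverse of the convention in [3]. We say that $i$ is *ahead of* $j$, and $j$ is *behind* $i$, if $i$ comes earlier in the list. Let $t_i$ be the total rate of the airplanes ahead of $i$. The distance reached is
$$V_\pi=\sum_{i=1}^n\frac{v_i}{t_i+c_i},\tag{1}$$
and $V^*$ denotes its maximum. Exchanging identical airplanes (same $v$ and same $c$) does not change (1). We therefore consider only orders in which identical airplanes appear by increasing number.

As in [3, 6], the *relative distance factor* of $i$ is
$$\varphi_i(s)=\frac{v_i}{c_i(s+c_i)}=\frac{r_i}{s+c_i},\qquad s\ge0 .$$
The functions $1/\varphi_i$ are affine, and they are distinct for non-identical airplanes. Two of them are parallel if $r_i=r_j$. Otherwise they meet exactly once, at the *crossing point*
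$$C_{ij}=\frac{r_ic_j-r_jc_i}{r_j-r_i},\tag{2}$$
which may be negative. Running times count arithmetic operations, roundings, comparisons and table accesses.

## 3 Overall strategy

Beyond the last crossing point, the factors have a fixed ranking and a sequential feasible solution has no choices left. So there are few solutions if a bounded number of airplanes always suffices to pass that point. The interval $[L,S]$ does not bound this number.

In Section 4 we prove one exchange lemma, deduce that SSA is exact, and construct instances whose crossing points are passed only halfway through the order. In Section 5 we bound the running time when they are passed early. In Section 6 we use the exchange lemma again to show that an optimal order can be assembled from a family of only $O(n^4)$ sets.

## 4 Sequential feasible solutions and the complexity lower bound

### 4.1 Definition of sequential feasible solution

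**Definition 1** ([3]). An order is a *sequential feasible solution* if, whenever $i$ is ahead of $j$, the inequality $\varphi_i(s)\ge\varphi_j(s)$ holds at $s=t_i$ or at $s=t_j$. The number of such orders in an instance is denoted by $Q_n$.

The first step of SSA lists all these orders, so any implementation takes at least $Q_n$ steps.

The next lemma is a form of Vásquez's theorem [4]. We prove it directly by an exchange argument, the usual method in this subject [4, 5].

**Lemma 1.** *Let $i$ be ahead of $j$ in an optimal order.*

1. *If $c_i\le c_j$, then $\varphi_i(t_i)\ge\varphi_j(t_i)$.*
2. *If $c_i>c_j$, then $\varphi_i(t_j-c_i)\ge\varphi_j(t_j-c_i)$.*

*Proof.* Let $M$ be the possibly empty list between $i$ and $j$. Put
$$a=c_i,\quad b=c_j,\quad t=t_i,\quad \beta=c(M),\quad u=t+\beta=t_j-a,\quad h=u+a+b.$$
For $k\in M$ let $d_k=t_k+c_k-a\in(0,u]$. Then $k$ contributes $w_k=v_k/(d_k+a)$ to (1). Set $W=\sum_{k\in M}w_k/(d_k+b)$.

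Replacing $(i,M,j)$ by $(M,i,j)$, by $(i,j,M)$ or by $(j,M,i)$ cannot increase (1). These three comparisons give, respectively,
$$\sum_{k\in M}\frac{w_k}{d_k}\le\frac{\beta\,\varphi_i(t)}{u+a},\tag{3}$$
$$\sum_{k\in M}\frac{w_k}{d_k+a+b}\ge\frac{\beta(u+b)\,\varphi_j(u)}{(t+a+b)\,h},\tag{4}$$
$$(b-a)W\ge v_j\Big(\frac1{t+b}-\frac1h\Big)-v_i\Big(\frac1{t+a}-\frac1h\Big).\tag{5}$$

*Case $a\le b$.* We have $\frac{d_k}{d_k+b}\le\frac{u}{u+b}$ and $uh\le(u+a)(u+b)$, so (3) gives $hW\le\beta\varphi_i(t)$. Multiplying (5) by $h$ now yields
$$(b-a)\beta\,\varphi_i(t)\ge b(a+\beta)\,\varphi_j(t)-a(b+\beta)\,\varphi_i(t).$$
This simplifies to $\varphi_i(t)\ge\varphi_j(t)$.

*Case $a>b$.* We have $\frac{d_k+a+b}{d_k+b}\ge\frac{h}{u+b}$ and $t(t+a+b)\le(t+a)(t+b)$, so (4) gives
$$(a-b)W\ge\frac{(a-b)\beta\,\varphi_j(u)}{t+a+b}\ge\Big(\frac{a\beta}{t+a}-\frac{b\beta}{t+b}\Big)\varphi_j(u).$$
Substituting $v_i=a(u+a)\varphi_i(u)$ and $v_j=b(u+b)\varphi_j(u)$ in (5), we obtain
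$$\Big(\frac{a\beta}{t+a}+\frac{ab}h\Big)\varphi_i(u)\ge\Big(\frac{b\beta}{t+b}+\frac{ab}h\Big)\varphi_j(u)+(a-b)W\ge\Big(\frac{a\beta}{t+a}+\frac{ab}h\Big)\varphi_j(u).$$
Hence $\varphi_i(u)\ge\varphi_j(u)$. ∎

**Theorem 1** (stated in [3, Theorem 2]). *Every optimal order is a sequential feasible solution. Thus SSA is exact.*

*Proof.* Let $i$ be ahead of $j$. By Lemma 1, the affine function $1/\varphi_j-1/\varphi_i$ is nonnegative somewhere in $[t_i,t_j]$. It is therefore nonnegative at an endpoint. ∎

### 4.2 Complexity analysis of a counterexample

An instance is a *complete reverse order sequence* [3] if $r_1<\dots<r_n$ and $\varphi_1(0)>\dots>\varphi_n(0)$. This is the class on which the analysis in [3] is carried out.

Our construction takes $v_j$ proportional to $c_j(T+c_j)$, so that the factors meet at one point $T$. Volumes of this kind also occur in the test data of [3, 8].

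**Theorem 2.** *Let $0<L<S$. For every sufficiently large odd $n$, there is a complete reverse order sequence with $r_1=L$, $r_n=S$ and*
$$Q_n\ge\binom{n-3}{(n-3)/2}\ge\frac{2^{n-3}}{n}.$$
*Consequently, there is a set $\mathcal A$ of airplanes with single flight distances in $[L,S]$ such that SSA has no polynomial time bound on instances drawn from $\mathcal A$, however large the inflection point is chosen.*

*Proof.* Put $\rho=S/L$ and $\gamma=(3\rho-1)/2$, so that $1<\rho<\gamma<2\rho-1$. Take $n=2k+3\ge5$ with $1+1/n\le\min\{\rho,\gamma/\rho\}$, and let $T=1+\gamma+k$. Define
$$c_j=1+\frac{j-1}{n^2},\quad r_j=L\,\frac{T+c_j}{T+1}\quad(j<n),\qquad c_n=\gamma,\quad r_n=S,$$
and $v_j=r_jc_j$. For $j<n$ we have $1\le c_j<1+1/n$ and $L\le r_j\le Lc_j<S$. So both $c_j$ and $r_j$ increase strictly over $j=1,\dots,n$.

For $j<n$,
$$\varphi_j(s)=\frac{L}{T+1}\Big(1+\frac{T-s}{s+c_j}\Big).\tag{6}$$
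This decreases strictly in $j$ when $s<T$, and increases strictly in $j$ when $s>T$. Also, for $j<n$,
$$\varphi_n(0)=\frac S\gamma\le\frac{L}{1+1/n}<\varphi_j(0),\qquad \varphi_n(1)=\frac{S}{1+\gamma}>\frac L2=\varphi_1(1)\ge\varphi_j(1).\tag{7}$$
In particular, the instance is a complete reverse order sequence.

Choose any $k$-element set $I\subseteq\{2,\dots,n-2\}$, and let $J=\{2,\dots,n-1\}\setminus I$. Consider the order
$$1,\quad n,\quad I\text{ in increasing order},\quad J\text{ in decreasing order}.$$
Airplane $1$ has the largest factor at $t_1=0$, and airplane $n$ has the largest factor at $t_n=1$. So all pairs involving $1$ or $n$ satisfy Definition 1. For a pair $2\le i<j\le n-1$ there are two cases.

- If $i\in I$, then $i$ is ahead of $j$ and $t_i\le1+\gamma+(k-1)(1+1/n)<T$. By (6), $\varphi_i(t_i)>\varphi_j(t_i)$.
- If $i\in J$, then $j$ is ahead of $i$ and $t_i>1+\gamma+k=T$. By (6), $\varphi_j(t_i)>\varphi_i(t_i)$.

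Hence the order is sequential feasible. Different sets $I$ give different orders, so $Q_n\ge\binom{2k}{k}\ge4^k/(2k+1)$. For the last assertion, let $\mathcal A$ be the union of these fleets over all admissible $n$. ∎

The example exposes two errors in the argument of [3].

First, the index $m$ of [3, Lemma 4] is the least $m$ with $c_1+\dots+c_m\ge\max_{j<n}C_{jn}$. It involves only the crossings with $A_n$, and [3, Theorem 4] is used to conclude that all other pairs have crossed by then. In our instance, (7) gives $0<C_{jn}<1=c_1$, so this index is $1$. Yet all other pairs cross at $T>n/2$.

Second, the index is not bounded in terms of $L$ and $S$. If we delete $A_n$, it becomes at least $T/(1+1/n)$, which grows linearly with $n$.

The proof in [3] also assumes informally that $r_n-r_{n-1}$ is not very small. This does not rescue the theorem: in our instances $r_n-r_{n-1}\to S-L$, and $c_n/c_1=\gamma$ is constant.

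## 5 SSA runs in polynomial time when a bounded number of airplanes passes every crossing point

The repair is to define the index using all pairs and to assume that it is bounded.

**Theorem 3.** *Let $1\le m\le n$, and suppose that every crossing point of the instance is less than $c_1+\dots+c_m$. Then, with identical airplanes kept in a fixed order, $Q_n\le n^m$ and SSA can be carried out in $O(n^{m+2})$ operations.*

*Proof.* Put $\tau=c_1+\dots+c_m$. In any order, every airplane $i$ after the first $m$ places has $t_i\ge\tau$. On $[\tau,\infty)$ the factors of non-identical airplanes have one fixed strict ranking. Definition 1 therefore forces the last $n-m$ airplanes to appear by decreasing $\varphi_i(\tau)$. So a sequential feasible solution is determined by its first $m$ entries. There are at most $n^m$ choices for these, and each is completed, tested and evaluated in $O(n^2)$ operations. ∎

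**Corollary 1.** *Let $\mathcal A$ be a set of airplanes with single flight distances in $[L,S]$. Suppose also that unequal distances differ by at least $\delta>0$, and that the ratio of any two rates is at most $\kappa$. Put $m=\lceil S\kappa/\delta\rceil$. Then the conclusions of Theorem 3 hold for every instance with $n\ge m$ drawn from $\mathcal A$.*

*Proof.* If $r_i<r_j$, then (2) gives $C_{ij}<Sc_j/\delta\le mc_1\le c_1+\dots+c_m$. ∎

## 6 Efficient computation for ARP without enumeration

We now drop all assumptions on flight distances and crossing points. The rates are positive integers with sum $P$, and the volumes are rational.

Lemma 2 below, and the idea of splitting an order at one airplane, are essentially due to Li et al. [6]. The additional step is Lemma 3, which confines the resulting subproblems to a family of polynomial size. It is modeled on Lawler's algorithm for total tardiness [10]. Rounding the states of a dynamic program is a standard technique; see [11].

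For $i\in[n]$ and $s\ge0$, define the *front set* and the *back set*
$$F_i(s)=\{j>i:\varphi_j(s)>\varphi_i(s)\},\qquad B_i(s)=\{j>i:\varphi_j(s)\le\varphi_i(s)\}.$$
For $j>i$, the ratio
$$\frac{\varphi_j(s)}{\varphi_i(s)}=\frac{r_j}{r_i}\cdot\frac{s+c_i}{s+c_j}\tag{8}$$
increases strictly in $s$ if $c_i<c_j$, and is constant if $c_i=c_j$. So $F_i(s)$ can only grow with $s$. For each $i$, the pair $(F_i(s),B_i(s))$ thus takes at most $n$ values, which are found by sorting the crossing points $C_{ij}$.

**Lemma 2.** *In an optimal order, the airplanes $j>i$ ahead of $i$ form the set $F_i(t_i)$, and those behind $i$ form $B_i(t_i)$.*

*Proof.* Let $j>i$. If $j$ is behind $i$, then $j\in B_i(t_i)$ by Lemma 1(1).

Suppose that $j$ is ahead of $i$. If $c_j>c_i$, then (8) is at least $1$ at $t_i-c_j$ by Lemma 1(2), so it exceeds $1$ at $t_i$. If $c_j=c_i$, then (8) equals $v_j/v_i$. This is at least $1$ by Lemma 1(1), and it differs from $1$ because identical airplanes appear by increasing number. In both cases $j\in F_i(t_i)$. ∎

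**Definition 2.** Let $\mathcal X$ be the family of all intersections $B\cap F$, where $B$ is a back set or $[n]$, and $F$ is a front set or $[n]$. A *split* of a nonempty $X\in\mathcal X$ is a triple $(Y,i,Z)$ such that $i=\min X$, both $Y$ and $Z$ lie in $\mathcal X$, and
$$Y=X\cap F_i(s),\qquad Z=X\cap B_i(s)\qquad\text{for some }s\ge0.$$

The family $\mathcal X$ contains $[n]$ and $\emptyset=F_n(0)$. It has $O(n^4)$ members, each with at most $n$ splits. We store the sets as bit strings in a trie, so that forming or finding one takes $O(n)$ steps. All splits, together with the sums $c(Y)$, are then computed in $O(n^6)$ operations.

Fix an optimal order and define its *blocks* recursively. The set $[n]$ is a block. If $X$ is a nonempty block and $i=\min X$, then the part $X^-$ of $X$ ahead of $i$ and the part $X^+$ behind $i$ are blocks.

**Lemma 3.** *Every block belongs to $\mathcal X$. If $X$ is a nonempty block, then $(X^-,\min X,X^+)$ is a split of $X$.*

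*Proof.* A nonempty block occupies consecutive places, and each of its at most two neighbors has a smaller number than all its members. This follows by induction, because a neighbor of $X^-$ or $X^+$ is either $\min X$ or a neighbor of $X$.

Let $p$ be the neighbor ahead of $X$ and $q$ the neighbor behind it. By Lemma 2, every member of $X$ lies in $B_p(t_p)\cap F_q(t_q)$, and every member of this intersection lies between $p$ and $q$. Hence
$$X=B_p(t_p)\cap F_q(t_q)\in\mathcal X,$$
where the set belonging to a missing neighbor is replaced by $[n]$. The second assertion follows from Lemma 2 with $i=\min X$ and $s=t_i$. ∎

Let $\lambda\ge1$, and let $R$ be an integer-valued map with $e\le R(e)\le\lambda e$ for all positive integers $e$.

**Algorithm 1.**

1. Compute $\mathcal X$ and all splits.
2. Evaluate $f([n],0)$, storing each value when it is first computed. Here $f(\emptyset,t)=0$ and, for $X\neq\emptyset$,
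$$f(X,t)=\max_{\text{splits }(Y,i,Z)\text{ of }X}\Big\{f(Y,t)+\frac{v_i}{e}+f\big(Z,R(e)\big)\Big\},\qquad e=t+c(Y)+c_i.\tag{9}$$
An empty maximum is $-\infty$.
3. Follow the maximizing splits, listing $Y$ recursively, then $i$, then $Z$ recursively.

**Lemma 4.** *Algorithm 1 returns an order $\pi$ with $V_\pi\ge\lambda^{-n}V^*$.*

*Proof.* The contribution of a list to (1) can only decrease when the total rate ahead of it increases, and $R(e)\ge e$. By induction, whenever $f(X,t)$ is finite, the list produced for $(X,t)$ contributes at least $f(X,t)$ when placed behind total rate $t$. It therefore suffices to show that $f([n],0)\ge\lambda^{-n}V^*$.

For a block $X$ of the fixed optimal order, let $t_X$ be the total rate ahead of it and $V_X$ its contribution to $V^*$. We prove by induction on $|X|$ that
$$f(X,t)\ge\frac{V_X}{\mu\lambda^{|X|}}\qquad\text{whenever }\mu\ge1\text{ and }0\le t\le\mu t_X.\tag{10}$$
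For an empty block both sides are zero. Otherwise take the split $(Y,i,Z)$ given by Lemma 3. Then $t_Y=t_X$ and $t_Z=t_i+c_i=t_X+c(Y)+c_i$. Hence $e\le\mu(t_i+c_i)$ and $R(e)\le\lambda\mu t_Z$. By (9) and the induction hypothesis,
$$f(X,t)\ge\frac{V_Y}{\mu\lambda^{|Y|}}+\frac{v_i}{\mu(t_i+c_i)}+\frac{V_Z}{\mu\lambda^{|Z|+1}}\ge\frac{V_X}{\mu\lambda^{|X|}}.$$
Now apply (10) with $X=[n]$, $t=0$ and $\mu=1$. ∎

**Theorem 4.** *Consider an ARP instance with rational volumes and positive integer rates of sum $P$.*

1. *An optimal order can be found in $O(n^5P)$ operations.*
2. *For $0<\varepsilon<1$, an order of value at least $(1-\varepsilon)V^*$ can be found in $O(n^6\varepsilon^{-1}\log(2P))$ operations.*

*All numbers involved have polynomial bit length. In particular, ARP with rational data has an FPTAS.*

*Proof.* Every call $(X,t)$ satisfies $t+c(X)\le\lambda^{n-|X|}P$. Indeed, this holds for $([n],0)$, and each recursive call decreases $|X|$ while multiplying $t+c(X)$ by at most $\lambda$. If $t$ takes $G$ different values, Algorithm 1 uses $O(n^6+n^5G)$ operations.

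(1) Take $R(e)=e$ and $\lambda=1$. The output is optimal by Lemma 4. The time bound follows from $G\le P+1$ and $n\le P$.

(2) Take $\lambda=1+\varepsilon/n$, and let $b$ be the least integer with $2^{1-b}\le\varepsilon/n$. Let $R$ round up to $b$ significant binary digits, so that $e\le R(e)\le\lambda e$. We have $\lambda^{-n}\ge\exp(-\varepsilon)\ge1-\varepsilon$, so Lemma 4 gives the guarantee. Every $t$ is an integer below $3P$ with at most $b$ significant digits. Hence $G=O(2^b\log(2P))=O(n\varepsilon^{-1}\log(2P))$.

In both cases, each finite value of $f$ is a sum of at most $n$ fractions $v_i/e$ with integers $e\le3P$, so it has polynomial bit length. Finally, rational rates can be multiplied by a common denominator. This scales every $V_\pi$ by the same factor and leaves $\log P$ polynomial in the input length. ∎

Thus ARP is solvable in polynomial time when the rates are integers bounded by a fixed polynomial in $n$. Harks [9, Theorem 3.6] proved that deciding whether $V^*\ge\theta$ is NP-complete for binary integer data and a rational threshold $\theta$. So, unless $\mathrm P=\mathrm{NP}$, the factor $P$ in Theorem 4(1) cannot be replaced by a polynomial in the input length.

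## 7 Numerical illustration

### 7.1 Example 1

Take $[L,S]=[1,2]$ in Theorem 2. Then $\gamma=5/2$, and every odd $n\ge5$ is admissible. The index of [3] is $m=1$.

| $n$ | 13 | 23 | 43 |
|---|---|---|---|
| Upper bound $n^m$ on $Q_n$ claimed in [3] | 13 | 23 | 43 |
| Lower bound on $Q_n$ from Theorem 2 | 252 | 184,756 | 137,846,528,820 |

Multiplying the rates by $2n^2$ makes them integers with sum $O(n^3)$. Algorithm 1 therefore solves these same instances exactly in $O(n^8)$ operations.

### 7.2 Example 2

The data displayed in Example 1 of [3] agree, to the printed precision, with $c_i=i+1$ and $v_i=c_i(c_i+20)/11$. In this family every crossing point equals $20$, whatever $n$ is. Since $c_1+\dots+c_6=27$, Theorem 3 applies with $m=6$ for all $n\ge6$. This is the index reported in [3]. The growth is polynomial here because the common crossing point stays fixed, whereas in Theorem 2 it moves with $n$.

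## 8 Conclusion

Confining the single flight distances to an interval $[L,S]$ with $0<L<S$ does not make SSA polynomial, even on complete reverse order sequences. With identical airplanes kept in a fixed order, the bound $O(n^{m+2})$ does hold when the sum of the $m$ smallest rates exceeds every crossing point. Without that hypothesis, a dynamic program over $O(n^4)$ sets solves ARP in pseudo-polynomial time for integer rates and gives an FPTAS for rational data.
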